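\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Fr}{\mathrm{Fr}}
\DeclareMathOperator{\cov}{cov}
\newtheorem{theorem}{Theorem}

\title{Uplift bounds and conditional entropy: a short proof with explicit rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The joint distribution of two binary potential outcomes cannot be observed, but it can be bounded from the scores of an uplift model. A theorem of Verhelst, Mercier, Shrestha and Bontempi states that these bounds tend to the true probabilities as the features become fully informative, and to the Fréchet bounds as they become uninformative. This paper gives a short and elementary proof. First, we observe that each bound misses its target by the expected minimum of two conditional probabilities. Then, we compare this minimum with the entropy through two facts of one-variable calculus. The original argument checks the two extreme values of the entropy, whereas ours proves the limits themselves, for arbitrary features and with rates of optimal order. We also shorten the proof of the same authors' formula for the bias of their point estimator.
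\end{abstract}

\section{Introduction}
\label{sec:introduction}

An experiment shows how an individual responds to one action, and hides how the same individual would have responded to another. A company that calls its customers to prevent churn, for instance, can measure how much the calls lower the churn rate. It cannot count the customers who stay if and only if they are called. Such counterfactual probabilities can in general only be bounded.

The Fréchet bounds do so from the outcome rates of the treated and control groups. When features $X$ are available, one can instead compute the Fréchet bounds at each value of $X$ and average them. \citet{verhelst2022} call the result the \emph{uplift bounds}. Their main theorem (Theorem~1 of that paper\footnote{Theorem numbers and descriptions of proofs refer to the arXiv version.}) relates these bounds to the entropy of the potential outcomes $Y_0,Y_1$:
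\begin{itemize}
    \item If $H(Y_0,Y_1\mid X)$ tends to zero, the uplift bounds tend to the true counterfactual probability.
    \item If $H(Y_0,Y_1\mid X)$ tends to $H(Y_0,Y_1)$, they tend to the Fréchet bounds.
\end{itemize}

The original proof first shows that the bounds are valid and computes the distance between them. It then examines the two cases where the conditional entropy is exactly zero or exactly $H(Y_0,Y_1)$, and does not discuss the passage to the limit. We look instead at the distance between each bound and the true value. This distance cannot be estimated from data, but its form is simple enough to make the preliminary steps unnecessary.

This paper contributes:
\begin{itemize}
    \item A proof of both limits that treats all eight bounds at once and quotes no result from information theory.
    \item Explicit rates, given by the same proof, with examples showing that their exponents are the best possible.
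    \item A short derivation of the bias formula in Theorem~2 of \citet{verhelst2022}.
\end{itemize}

Section~\ref{sec:related_work} reviews earlier results and Section~\ref{sec:notation} fixes the notation. The main proof is in Section~\ref{sec:bounds}, and the bias formula in Section~\ref{sec:point}. Section~\ref{sec:examples} tests the rates on two examples, and Section~\ref{sec:conclusion} concludes.

\section{Related work}
\label{sec:related_work}

The inequalities of \citet{frechet1935} appear as bounds on probabilities of causation in \citep{tian2000}. \citet{kuroki2011} and \citet{mueller2022} tighten such bounds by averaging over covariate strata. \citet{kallus2022} shows that the averaged Fréchet bounds on the fraction of individuals harmed by a treatment are sharp, and characterizes when they reduce to a point. The formulation in terms of entropy is due to \citet{verhelst2022}. Its follow-up \citep{verhelst2025} concerns Bayesian estimation and does not return to the theorem.

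The closest result that we know is Theorem~1 of \citet{deja2026}. For covariates with finite support, it bounds the width lost by coarsening the covariates by a multiple of the square root of a conditional mutual information, and the square root is shown to be optimal. Coarsening to a single stratum gives an estimate of the same type as our Equation~\eqref{eq:second}, so we do not claim that rate as new. The proof uses Pinsker's inequality, the Cauchy--Schwarz inequality across the arms of the design, and the chain rule for the Kullback--Leibler divergence. That theorem covers more general bounds than ours. It compares bounds with one another, and not with the true value.

Our ingredients are classical. Equation~\eqref{eq:identity} expresses the familiar fact that, in a $2\times 2$ table with fixed margins, mass can move from one diagonal to the other until a cell is empty. Equation~\eqref{eq:step1} is a crude form of the bound on the Bayes error by the entropy \citep{hellman1970}. Equation~\eqref{eq:step2} is the strong concavity of the entropy, a weak relative of Pinsker's inequality and of the inequality of \citet{tao2006} and \citet{ahlswede2007} between conditional expectations and mutual information. What we add is the observation that, after Equation~\eqref{eq:identity}, these weak forms suffice for the whole theorem. Each of them is proved below.

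\section{Notation}
\label{sec:notation}

Let $Y_0,Y_1\in\{0,1\}$ be the outcomes of an individual without and with treatment. The features $X$ take values in any measurable space, and need not be discrete or have a density. Table~\ref{tab:notation} lists the main symbols.

\begin{table}[ht]
    \centering
    \caption{Symbols used in this paper.}
    \label{tab:notation}
    \begin{tabular}{ll}
        \toprule
        $S_t(x)$ & Score $P(Y_t=1\mid X=x)$, for $t=0,1$ \\
        $p_{ij}(x)$ & $P(Y_0=i,Y_1=j\mid X=x)$ \\
        $p(x)$ & Vector of the four probabilities $p_{ij}(x)$ \\
        $p=\E[p(X)]$ & Vector of the four probabilities $p_{ij}=P(Y_0=i,Y_1=j)$ \\
        $\alpha,\beta,\gamma,\delta$ & $p_{00},p_{10},p_{01},p_{11}$ \\
        $\|\cdot\|$ & Euclidean norm on $\mathbb R^4$ \\
        \bottomrule
    \end{tabular}
\end{table}

We call a pair $z=(i,j)\in\{0,1\}^2$ a \emph{cell}, and write $i'=1-i$ and $j'=1-j$. A probability vector $q$ on the four cells has entropy $h(q)=-\sum_z q_z\log q_z$, with natural logarithms and $0\log 0=0$. By definition, the conditional entropy and the mutual information are
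\[
    H=H(Y_0,Y_1\mid X)=\E[h(p(X))],
    \qquad
    I=H(Y_0,Y_1)-H=h(p)-H.
\]
Unconfoundedness is needed to estimate the scores from data, but it plays no role in the proofs.

\section{Bounds on counterfactual probabilities}
\label{sec:bounds}

Fix a cell $(i,j)$. Under a probability vector $q$, the events $Y_0=i$ and $Y_1=j$ have probabilities $a=q_{ij}+q_{ij'}$ and $b=q_{ij}+q_{i'j}$. Let
\[
    \ell(q)=\max\{0,a+b-1\},\qquad u(q)=\min\{a,b\}.
\]
The Fréchet bounds and the uplift bounds on $p_{ij}$ are defined, respectively, by
\[
    L_\Fr=\ell(p),\quad U_\Fr=u(p)
    \qquad\text{and}\qquad
    L_X=\E[\ell(p(X))],\quad U_X=\E[u(p(X))].
\]
For $\beta$, for example, $L_X=\E[\max\{0,S_0(X)-S_1(X)\}]$ and $U_X=\E[\min\{S_0(X),1-S_1(X)\}]$. We assume nothing about these quantities, not even that they bound $p_{ij}$.

The entries of $q$ sum to one, so $a+b-1=q_{ij}-q_{i'j'}$. Therefore
\begin{equation}
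    \label{eq:identity}
    \ell(q)=q_{ij}-\min\{q_{ij},q_{i'j'}\},
    \qquad
    u(q)=q_{ij}+\min\{q_{ij'},q_{i'j}\}.
\end{equation}
In words, each bound misses its target by the smaller of two entries. This leads to the theorem of \citet{verhelst2022} in the following quantitative form.

\begin{theorem}
    \label{thm:bounds}
    For every joint distribution of $(X,Y_0,Y_1)$ and every cell $(i,j)$,
    \begin{align}
        0&\le p_{ij}-L_X\le H, & 0&\le U_X-p_{ij}\le H, \label{eq:first}\\
        0&\le L_X-L_\Fr\le\sqrt{2I}, & 0&\le U_\Fr-U_X\le\sqrt{2I}. \label{eq:second}
    \end{align}
    In particular, uniformly over all distributions, the distance from the uplift bounds to the true probability tends to zero as $H(Y_0,Y_1\mid X)\to 0$, and their distance to the Fréchet bounds tends to zero as $H(Y_0,Y_1)-H(Y_0,Y_1\mid X)\to 0$.
\end{theorem}

\begin{proof}
    Take either bound, and let $m(q)$ be the corresponding minimum in Equation~\eqref{eq:identity}. The difference in~\eqref{eq:first} is then $\E[m(p(X))]$, and the difference in~\eqref{eq:second} is $m(p)-\E[m(p(X))]$. Both are nonnegative, the second because the mean of a minimum is at most the minimum of the means.

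    For any cell $z$, at least one of the two cells in $m$ differs from $z$, so $m(q)\le 1-q_z\le-\log q_z$. Averaging over $z$ with weights $q_z$ gives
    \begin{equation}
        \label{eq:step1}
        m(q)\le h(q).
    \end{equation}
    Setting $q=p(X)$ and taking expectations proves~\eqref{eq:first}.

    The function $t^2/2-t\log t$ is concave on $[0,1]$, since its second derivative is $1-1/t$. Jensen's inequality for each $p_z(X)$, summed over $z$, gives $\frac12\E\|p(X)\|^2+H\le\frac12\|p\|^2+h(p)$. As $p$ is the mean of $p(X)$, this says that
    \begin{equation}
        \label{eq:step2}
        \E\|p(X)-p\|^2\le 2I.
    \end{equation}
    From $p$ to $p(X)$, each entry changes by at most $\|p(X)-p\|$, and so does the minimum of two entries. Hence $m(p)-\E[m(p(X))]\le\E\|p(X)-p\|\le\sqrt{2I}$, which proves~\eqref{eq:second}.
\end{proof}

\subsection{Comparison with earlier proofs}

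The proof of \citet{verhelst2022} relies on four preliminary facts: the Fréchet inequalities conditional on $X$, a formula for the span $U_X-L_X$, the description of the distributions with $H=0$, and the equivalence between $I=0$ and independence. None of them is used above. The two cases treated there are obtained by setting $H=0$ or $I=0$ in Theorem~\ref{thm:bounds}. The ordering $L_\Fr\le L_X\le p_{ij}\le U_X\le U_\Fr$, which that paper derives separately, comes out of the first paragraph of the proof.

Compared with the route of \citet{deja2026} to the square-root rate, the proof needs no divergence, no chain rule and no Pinsker inequality. Their place is taken by the sign of $1-1/t$.

\section{Bias of the point estimate}
\label{sec:point}

\citet{verhelst2022} also estimate $p_{ij}$ by treating $Y_0$ and $Y_1$ as independent given $X$. Let $\widehat S_0,\widehat S_1$ be scores fitted on a random training set $D$. For a cell $(i,j)$, let $\hat a=\widehat S_0$ if $i=1$ and $\hat a=1-\widehat S_0$ if $i=0$, and define $\hat b$ in the same way from $\widehat S_1$ and $j$. Given independent copies $x^{(1)},x^{(2)},\dots$ of $X$, also independent of $D$, the estimator is
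\[
    \hat p_{ij}=\frac1N\sum_{n=1}^N\hat a(x^{(n)})\,\hat b(x^{(n)}).
\]
We assume that $\E_X\E_D[\widehat S_t(X)^2]$ is finite, so that the covariances below exist and are integrable. This is automatic for scores in $[0,1]$. The departure from conditional independence is measured by $\phi=\E[\phi(X)]$, where
\[
    \phi(x)=p_{00}(x)-(1-S_0(x))(1-S_1(x))=\cov(Y_0,Y_1\mid X=x).
\]
With $c(x)=\cov_D(\widehat S_0(x),\widehat S_1(x))$, their Theorem~2 reads as follows.

\begin{theorem}
    \label{thm:bias}
    Suppose that $\E_D[\widehat S_t(x)]=S_t(x)$ for $t=0,1$ and all $x$. Then, almost surely,
    \begin{equation}
        \label{eq:bias}
        \lim_{N\to\infty}\E_D[\hat p_{ij}]-p_{ij}=(-1)^{i+j}\bigl(\E[c(X)]-\phi\bigr).
    \end{equation}
    Moreover, $\phi=\alpha\delta-\beta\gamma-\cov(S_0(X),S_1(X))$.
\end{theorem}

\begin{proof}
    The variables $\hat a(x)$ and $\hat b(x)$ have the same means as the indicators of $Y_0=i$ and $Y_1=j$ given $X=x$. The expected products of these two pairs therefore differ by the difference of their covariances. Replacing a variable by one minus itself changes the sign of a covariance, so
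    \[
        \E_D[\hat a(x)\hat b(x)]-p_{ij}(x)=(-1)^{i+j}\bigl(c(x)-\phi(x)\bigr).
    \]
    Averaging over the $x^{(n)}$ gives~\eqref{eq:bias} by the law of large numbers. Finally, the law of total covariance gives
    \[
        \phi+\cov(S_0(X),S_1(X))=\cov(Y_0,Y_1)=\delta-(\beta+\delta)(\gamma+\delta)=\alpha\delta-\beta\gamma.\qedhere
    \]
\end{proof}

\section{Rates assessment by example}
\label{sec:examples}

Two examples show that the simplicity of the proof of Theorem~\ref{thm:bounds} costs only constant factors. In both, $Y_0$ is a fair coin and $Y_1=1-Y_0$, so that $\beta=\gamma=1/2$. We consider the lower bounds on $\beta$, for which Equation~\eqref{eq:identity} gives
\[
    L_\Fr=0,\qquad L_X=\tfrac12-\E[\min\{p_{10}(X),p_{01}(X)\}].
\]
Let $0<\varepsilon<1/2$, and let the noise below be independent of $Y_0$.
\begin{itemize}
    \item \emph{Almost perfect features.} Let $X$ be missing with probability $\varepsilon$, and equal to $Y_0$ otherwise. Then $H=\varepsilon\log 2$ and $\beta-L_X=\varepsilon/2=H/(2\log 2)$. The linear rate in~\eqref{eq:first} cannot be improved.
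    \item \emph{Almost useless features.} Let $X=Y_0$ with probability $1/2+\varepsilon$, and $X=1-Y_0$ otherwise. Then $L_X-L_\Fr=\varepsilon$, while
    \[
        I=(\tfrac12+\varepsilon)\log(1+2\varepsilon)+(\tfrac12-\varepsilon)\log(1-2\varepsilon)=2\varepsilon^2+O(\varepsilon^4).
    \]
    Thus $L_X-L_\Fr\sim\sqrt{I/2}$ as $\varepsilon\to0$, and the square root in~\eqref{eq:second} cannot be improved. \citet{deja2026} uses a similar two-point example.
\end{itemize}

\section{Conclusion}
\label{sec:conclusion}

Each uplift bound differs from the true probability by the expected minimum of two conditional probabilities. This minimum is at most the entropy, and it changes no faster than the probabilities themselves. Together with one use of Jensen's inequality, these two properties give both limits in the theorem of \citet{verhelst2022}.

The result has some limitations. We chose short arguments over optimal constants. Theorem~\ref{thm:bounds} concerns the exact scores, and $H$ and $I$ depend on the unobserved joint distribution of $Y_0$ and $Y_1$, as in the original statement. Lastly, Equation~\eqref{eq:second} limits the gain from the features without guaranteeing any. If $p_{01}(X)\le p_{10}(X)$ and $p_{11}(X)\le p_{00}(X)$ almost surely, then Equation~\eqref{eq:identity} shows that the uplift and Fréchet bounds coincide, even when $I>0$.

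\end{document}
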